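# Clustering from Labels with Very Few Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Chen and Xu cluster labeled graphs with a weighted convex program. They observe that order $\log n$ hard constraints per node remove the requirement that clusters have size $K\gtrsim\sqrt n$. We ask how far this number can be reduced. Fix two distinct label distributions of full support on a finite set, and let $n^\delta\le K\le n^{1/2-\delta}$. We show that $\exp(-O(\sqrt{\log n}))$ random must-link constraints per node allow exact recovery in polynomial time, even when almost every node has none. With $\exp(-\omega(\sqrt{\log n}))$ constraints per node, no estimator of degree $O(\log n)$ in the labels beats the trivial one in worst-case squared error, however it uses the constraints. The convex program needs $\Omega(\log n)$ constraints per node for every choice of weights. The first two results are cases of a general tradeoff between constraints and computation, which we also support by an average-case reduction.

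## 1 Introduction

In the model of Lim, Chen and Xu [1], each pair of nodes carries a label. The label is drawn from $\mu$ if the nodes share a cluster and from $\nu$ otherwise. For fixed $\mu$ and $\nu$ with bounded likelihood ratio, their guarantee requires clusters of size $K\gtrsim\sqrt{n\log n}$. Their Theorem 6 gives a way around this. If each in-cluster pair is revealed as a hard constraint with probability $s$, the condition that is polynomial in $n$ is replaced by $Ks\gtrsim\log n$.

At that rate the constraints connect every cluster. One might expect the true limit to be the percolation point $Ks=1$, since below it the constraints form only tiny components. We show that the limit is much lower. For fixed distinct $\mu,\nu$ of full support and $n^\delta\le K\le n^{1/2-\delta}$, our results are as follows.

| Constraints per node, $Ks$ | Result |
|---|---|
| at most $(1-\eta)\log(n/K^2)$, with $\eta>0$ fixed | the convex program fails on equal clusters, for all weights |
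| at least $e^{-O(\sqrt{\log n})}$ | exact recovery is possible in polynomial time |
| at most $e^{-\omega(\sqrt{\log n})}$ | every estimator of degree $O(\log n)$ fails |

The square root has a simple source. If $Ks=e^{-u}$, each cluster still contains rare components with about $(\log n)/u$ nodes. Two such components are joined by about $(\log n)^2/u^2$ labels, all with the same distribution. Order $\log n$ labels are enough to identify that distribution reliably.

The lower bound shows that low-degree estimators can do no better. Its proof uses a prior under which the components of the constraint graph have exactly independent cluster memberships. It also needs a cumulant bound that loses only a constant factor per label.

### 1.1 Related work

Ver Steeg, Galstyan and Allahverdyan [2] study random pairwise constraints for two clusters by methods of statistical physics. They find that subcritical constraints shift the detection threshold. Kanade, Mossel and Schramm [3] reveal the memberships of nodes, and Mazumdar and Saha [4] allow adaptive same-cluster queries. We know of no earlier result in which subcritical random constraints remove the $\sqrt n$ barrier.

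Without constraints, that barrier is discussed in [5], and low-degree evidence for it is given in [6, 7, 8]. For a single graph with more than $\sqrt n$ clusters, recovery below the Kesten–Stigum bound was discovered by Chin, Mossel, Sohn and Wein [9] and extended by Carpentier, Giraud and Verzelen [8]. Those algorithms concern polynomially sparse graphs. Here the gain comes from combining two sources, each of which is below its own threshold.

Several of our tools are borrowed. Enumerating seeds is standard for planted cliques [10]. The use of cumulants in low-degree estimation is due to Schramm and Wein [11], and dual certificates that depend on the hidden variables are due to Sohn and Wein [12]. Our prior is a truncated Edwards–Sokal coupling [13]. Our cumulant bound uses a zero-free region of the Potts partition function, in the spirit of Sokal [14].

## 2 Problem setup

There are $n$ nodes, partitioned into clusters of size at least $K$. For a pair $e$, let $Y_e=1$ if its nodes share a cluster and $Y_e=0$ otherwise. We observe the following, all independently.

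* Each pair has a *soft label* $L_e$ in a finite set, with law $\mu$ if $Y_e=1$ and $\nu$ otherwise.
* Each pair with $Y_e=1$ is reported as a *must-link* with probability $s$. The must-links form a graph $G$.

This is the model of [1] with labels $(\mathbf 1\{e\in G\},L_e)$. Define
$$c=Ks,\qquad \Delta=\sum_l\frac{(\mu(l)-\nu(l))^2}{\mu(l)+\nu(l)},\qquad I(c)=c-1-\log c,\qquad J=\min\{I(c),\log n\},$$
with the conventions $I(0)=\infty$ and $I(c)=0$ for $c\ge1$. The quantity $\Delta\le2$ is the triangle discrimination used in [1].

We fix $\delta\in(0,1)$ and take $n$ sufficiently large. Other parameters may depend on $n$ unless we call them fixed. Algorithms know the parameters. Our general results assume
$$K\Delta\ge n^{\delta},\tag{1}$$
which says that the soft labels are statistically sufficient with a polynomial margin.

An estimator $f=(f_e(G,L))_e$ has *degree $D$* if, for every $G$, each $f_e$ is a sum of real functions of at most $D$ soft labels. Its dependence on $G$ is unrestricted. Failure at degree $D$ is commonly taken as evidence that time roughly $e^{D}$ is required, with degree $O(\log n)$ standing for polynomial time [11, 15]. That correspondence is a heuristic, and none of our proofs uses it.

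## 3 Main results

### 3.1 Recovery below percolation

**Theorem 1.** *Assume (1). There is an algorithm that recovers every partition with clusters of size at least $K$, with probability at least $1-n^{-10}$, in time*
$$\exp\big(C(\log n+J^2/\Delta)\big),$$
*where $C$ depends only on $\delta$.*

### 3.2 Lower bounds

The same quantity $J^2/\Delta$ bounds the degree from below. For this the soft labels must be too weak for spectral methods, so we assume
$$c<1\qquad\text{and}\qquad \frac{K^2\Delta}{n}\le(1-c)\,n^{-\delta}.\tag{2}$$

**Theorem 2.** *Assume (1), (2) and $|\log(\mu/\nu)|\le b$ for a fixed $b$. There is $\gamma=\gamma(\delta,b)>0$ with the following property. If*
$$1\le D\le\min\{\gamma J^2/\Delta,\ n^{\delta/24}\},$$
*then for every estimator of degree $D$ there is a partition with all cluster sizes in $[K,5K/4]$ such that*
$$\mathbb E\sum_e(f_e-Y_e)^2\ge(1-o(1))\sum_eY_e .$$
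*The $o(1)$ term is uniform over estimators.*

The sum on the right is the error of the estimator $f=0$. The theorem matches the exponent of Theorem 1 up to a constant factor when $\log n\le J^2/\Delta\le n^{\delta/24}$. The bound on the likelihood ratio excludes hard cannot-link constraints.

The next result applies to all algorithms. It says that the must-links can be simulated by $O((\log n/J)^2)$ snapshots of a time-varying graph. Let
$$h=\Big\lceil\frac{6\log n}{J}\Big\rceil,\qquad r=\Big\lfloor\frac{n}{(1+(1-c)/12)K}\Big\rfloor .\tag{3}$$
In the *$T$-snapshot problem*, the $n$ nodes are assigned to $r$ clusters independently and uniformly. Each pair has $T$ independent soft labels, and there are no constraints.

**Theorem 3.** *Assume (1), (2) and $J^2\ge\Delta$. Suppose an algorithm runs in time $t$ and recovers from $(G,L)$ every partition with cluster sizes in $[K,5K/4]$, with probability at least $1-\xi$. Then the $T$-snapshot problem with $T=h^2$ can be solved exactly in time $t+\mathrm{poly}(n)$, with probability at least $1-\xi-o(1)$.*

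Enumerating seeds of $O(1+\log n/(T\Delta))$ nodes solves this snapshot problem in time $\exp(O(\log n+J^2/\Delta))$. Hence, when $J^2/\Delta\gg\log n$, an exponent of smaller order in Theorem 1 would also improve on seed enumeration for the problem without constraints.

### 3.3 Unreliable constraints

Theorem 6 of [1] requires every high-confidence observation to be correct. For fixed soft labels, most of ours may be wrong.

**Theorem 4.** *Fix $\mu\ne\nu$ and $a\ge1$, and let $K\ge n^\delta$. Suppose $G$ also contains each cross-cluster pair independently with probability $s'$. Assume that $Ks\ge e^{-a\sqrt{\log n}}$ and that every expected degree in $G$ is at most $e^{a\sqrt{\log n}}$. Then the partition can be recovered in polynomial time with probability $1-o(1)$.*

### 3.4 The convex program

The program of [1] gives each pair a weight $W_{ij}$ that depends on its label. It maximizes $\langle W,X\rangle$ subject to $\|X\|_*\le n$ and $0\le X_{ij}\le1$. Let $Y^*$ be the true cluster matrix, with unit diagonal.

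**Proposition 1.** *Fix $\eta\in(0,1)$ and $\mu,\nu$ of full support. Let all clusters have size $K$, where $n^\delta\le K\le n^{1/2-\delta}$, and let $Ks\le(1-\eta)\log(n/K^2)$. With probability $1-o(1)$, no weight function makes $Y^*$ the unique optimum. This remains true if the must-links are imposed as equality constraints.*

## 4 Applications

### 4.1 Fixed label distributions

**Corollary 1.** *Fix distinct $\mu,\nu$ of full support. Let $n^\delta\le K\le n^{1/2-\delta}$ and $Ks=e^{-u}$, where $u_0\le u\le\log n$ for a large constant $u_0$. Exact recovery is possible in time $\exp(O(\log n+u^2))$. Estimators of degree at most $\gamma'u^2$ fail in the sense of Theorem 2, for a constant $\gamma'>0$.*

*Proof.* Conditions (1) and (2) hold with $\delta/2$ in place of $\delta$, and $u-1\le J\le u$. Apply Theorems 1 and 2. ∎

For $u>\log n$, the same argument applies with $\log n$ in place of $u$ in the conclusions. With clusters of size about $K$, the threshold between polynomial-time recovery and failure at degree $O(\log n)$ is therefore at $n\,e^{-\Theta(\sqrt{\log n})}$ constraints in total.

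### 4.2 Weak labels

When $\Delta$ is small, the threshold moves close to the percolation point.

**Corollary 2.** *Assume (1), $|\log(\mu/\nu)|\le b$, $1/2\le c<1$ and $K^2\Delta/n\le\Delta^{1/4}n^{-\delta}$. If $1-c=O((\Delta\log n)^{1/4})$, exact recovery is possible in polynomial time. If $1-c=\omega((\Delta\log n)^{1/4})$, all estimators of degree $O(\log n)$ fail in the sense of Theorem 2.*

*Proof.* Here $(1-c)^2/2\le J\le(1-c)^2$, and in the second case (2) holds. ∎

### 4.3 Two snapshots that help only together

Let $n^\delta\le K\le n^{1/2-\delta}$, with cluster sizes in $[K,5K/4]$. Take one dense snapshot with fixed edge probabilities $0<q<p<1$. Take one sparse snapshot with edge probabilities $c/K$ inside clusters and $d/n$ across them, for fixed $c\in(0,1)$ and $d$.

The dense snapshot alone is the case $s=0$ of Theorem 2. From the sparse snapshot alone, no estimator of any kind beats $f=0$ in the worst case. Indeed, this snapshot can be simulated by adding random edges to a subcritical must-link graph. Theorem 2, applied with auxiliary soft labels of small constant $\Delta$, covers every function of that graph.

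By Theorem 4, the two snapshots together give exact recovery in polynomial time, however small the constant $c$ is.

# Appendices

Appendix A analyzes the algorithm. Appendices B and C prove the two lower bounds, which share a prior. Appendices D and E treat unreliable constraints and the convex program.

## A Proof of Theorem 1

In this section we grow a list of candidate clusters from seeds and then prune the list.

### A.1 Preliminaries

Let $\varphi=(\mu-\nu)/(\mu+\nu)$, and give the pair $e$ the weight
$$W_e=\frac{\varphi(L_e)-\mathbb E_\nu\varphi}{\Delta}.$$
Put $\ell=\lceil5000\log n/\Delta\rceil$. By (1), $\ell=O(Kn^{-\delta}\log n)$.

**Lemma 1.** *For any $M$ distinct pairs and any fixed signs,*
$$\mathbb P\Big(\Big|\sum\pm(W_e-Y_e)\Big|\ge M/10\Big)\le2e^{-M\Delta/250}.$$
*For $M\ge\ell$ the bound is at most $2n^{-20}$.*

*Proof.* We have $|\varphi|\le1$ and $\mathbb E_\mu\varphi-\mathbb E_\nu\varphi=\mathbb E_\mu\varphi^2+\mathbb E_\nu\varphi^2=\Delta$. Hence $\mathbb EW_e=Y_e$, $\mathrm{Var}\,W_e\le1/\Delta$ and $|W_e-Y_e|\le2/\Delta$. Apply Bernstein's inequality. ∎

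Call a set $A$ *dense* if $|A|\ge K$ and its pairs have average weight at least $0.9$. Its *score* is $\sum_{e\subset A}(W_e-1/2)$. To *prune* a list, scan its dense sets by decreasing score, and keep each set that is disjoint from those already kept.

**Lemma 2.** *Assume (1). With probability at least $1-n^{-12}$, pruning any list that contains all the clusters returns exactly the clusters.*

*Proof.* There are at most $n^m$ sets of size $m$. By Lemma 1 and (1), with probability at least $1-n^{-13}$, the averages of $W$ and $Y$ differ by less than $0.1$ on every set of size at least $K$. Then every cluster is dense. Moreover, at least a fraction $0.8$ of the pairs in a dense set $A$ are in-cluster pairs, so some cluster $\mathcal C$ has $|A\cap\mathcal C|\ge0.8|A|$.

Fix a cluster $\mathcal C$ and a set $A\neq\mathcal C$ with $|A|\ge K$ and $|A\cap\mathcal C|\ge0.8|A|$. The score of $\mathcal C$ minus the score of $A$ is a signed sum over $M\ge0.8K|A\triangle\mathcal C|$ pairs. Each term has mean $1/2$, except for pairs inside $A\setminus\mathcal C$, whose terms have mean at least $-1/2$. Since $|A\setminus\mathcal C|\le|A\cap\mathcal C|/4$, there are at most $M/8$ exceptional pairs. The sum therefore has mean at least $3M/8$.

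For each $\mathcal C$, at most $n^i$ sets have $|A\triangle\mathcal C|=i$. By Lemma 1 and a union bound, all these score differences are positive with probability at least $1-n^{-13}$.

Thus every dense set that is not a cluster is scanned after a cluster that it meets. By induction along the scan, exactly the clusters are kept. ∎

The last lemma, proved in Section A.3, supplies connected sets of every relevant size.

**Lemma 3.** *Let $0<c\le1$, let $K$ be large, and let $x$ be an integer with $2\le x\le\sqrt K$. Put*
$$m_x=\frac{e^{-5}}{64}\,\frac{K}{x^2}\,e^{-4xI(c)}.$$
*With probability at least $1-e^{-m_x/4}$, the random graph $G(K,c/K)$ contains at least $m_x$ disjoint connected sets of size $x$.*

By monotonicity, the lemma also holds for $c>1$ and for clusters with more than $K$ nodes.

### A.2 Proof of the theorem

Let $k$ be the largest power of two that is at most
$$\max\Big\{1,\ \min\Big\{\sqrt\ell,\ \frac{\delta\log n}{8I(c)}\Big\}\Big\},$$
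and put $j=\lceil\ell/k^2\rceil$. A *seed* is a nonempty union of at most $j$ components of $G$, each of size at least $k$. The algorithm does the following for every seed.

1. Set $S$ equal to the seed.
2. For $x=k,k/2,\dots,1$, add to $S$ simultaneously all other components of size at least $x$ whose average weight to $S$ is at least $1/2$.
3. Put the final set $S$ on the list.

It then prunes the list.

For a cluster $\mathcal C$, let $V_x$ be the union of its components of size at least $x$. For $2\le x\le k$ we have $e^{-4xI(c)}\ge n^{-\delta/2}$, so
$$m_x\ge n^{\delta/3}\ell/x^2\ge n^{\delta/3}.$$
By Lemma 3, with probability at least $1-n^{-12}$,
$$|V_x|\ge2\ell/x\quad\text{for all clusters and all }x=1,2,4,\dots,k.\tag{4}$$
The case $x=1$ holds because $V_1=\mathcal C$.

Condition on a graph $G$ satisfying (4). For each cluster, fix a seed consisting of $j$ of its components of size at least $k$, or all of them if there are fewer. This seed has at least $\ell/k$ nodes.

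If no test errs, then $S=V_x$ after round $x$. By (4), every round $x$ then starts with $|S|\ge\ell/x$, so each test averages at least $\ell$ weights. The tests in these error-free runs are determined by $G$ and the partition, and there are at most $n^3$ of them. By Lemma 1, all are correct with probability at least $1-2n^{-17}$. The list then contains every cluster, and Lemma 2 gives exact recovery.

The running time is $n^{O(j)}$. The definition of $k$ gives both $j\le\ell$ and
$$j\le5+\frac{256\,\ell\, I(c)^2}{\delta^2\log^2n}.$$
Using the first bound when $I(c)>\log n$ and the second otherwise, we get $j\log n=O(\log n+J^2/\Delta)$. ∎

### A.3 Proof of Lemma 3

Let $M=\lfloor(1-\frac1{2\sqrt x})K\rfloor$. We perform $\lfloor K/(2x^{3/2})\rfloor\ge K/(4x^{3/2})$ trials. Each trial grows a tree from an unused node. To process a node of the tree, expose its pairs with $M$ unused nodes and add the neighbors found. Stop as soon as the tree has $x$ nodes or dies out.

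A trial uses at most $x$ nodes, so $M$ unused nodes are always available. No pair is exposed twice. Each trial therefore succeeds independently with probability $\mathbb P(\mathcal T\ge x)$, where $\mathcal T$ is the total progeny of a branching process with $\mathrm{Bin}(M,s)$ offspring.

Write $\tilde c=Ms=c(1-\theta)$, where $0\le\theta\le\min\{1/2,x^{-1/2}\}$. Since $I(c)\ge(1-c)^2/2$,
$$I(\tilde c)\le I(c)+(1-c)\theta+\theta^2\le2I(c)+\frac3{2x}.\tag{5}$$

Dwass's formula [16] states that $\mathbb P(\mathcal T=y)=y^{-1}\mathbb P(\mathrm{Bin}(My,s)=y-1)$. Take $x\le y<2x$, and put $N=My$ and $i=y-1$. The standard entropy bound on binomial coefficients gives
$$\mathbb P(\mathrm{Bin}(N,s)=i)\ge(8i)^{-1/2}e^{-N\,\mathrm{kl}(i/N,\,s)},$$
where $\mathrm{kl}$ is the binary relative entropy. Using $\log(1+z)\le z$,
$$N\,\mathrm{kl}(i/N,s)\le i\log\frac i{Ns}+(Ns-i)+\frac{(Ns-i)^2}{N(1-s)}\le yI(\tilde c)+2 .$$
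By (5), this is at most $4xI(c)+5$. Summing over $y$ gives
$$\mathbb P(\mathcal T\ge x)\ge\tfrac18x^{-1/2}e^{-4xI(c)-5}.$$
The expected number of successes is thus at least $2m_x$, and the Chernoff bound finishes the proof. ∎

## B Proof of Theorem 2

In this section we bound the risk under a specially chosen prior and then pass to a single partition.

### B.1 Preliminaries

Write $\varepsilon=1-c$, and take $h$ and $r$ from (3). We will choose $\gamma\le1$, so $J^2\ge\Delta$. We use the following facts:
$$I(c)\ge\varepsilon^2/2,\qquad J\le4\varepsilon^2\log n,\qquad h\le\frac{7\log n}J,\qquad\frac Kn\le\varepsilon n^{-2\delta}.\tag{6}$$
The second holds because $I(c)\le\varepsilon^2$ when $\varepsilon\le1/2$. The last follows from (1) and (2), and it implies
$$(1+\varepsilon/12)K\le n/r\le(1+\varepsilon/6)K.$$

We describe partitions by colorings $\sigma:[n]\to[r]$, and write $\mathbb P_\sigma$ for the law of the data. Call $\sigma$ *balanced* if every color class has size within $\varepsilon K/12$ of $n/r$. All sizes then lie in $[K,(1+\varepsilon/4)K]$.

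Under a uniform prior, the colors of the components of $G$ are dependent, because a missing must-link is informative. The following prior cancels this effect. Let $\Lambda=n\log n/\varepsilon$, and let $\mathcal G$ be the set of graphs whose components $B$ satisfy
$$\max_B|B|\le h,\qquad\sum_B|B|^2\le\Lambda.$$
Define a law $\mathbb Q$ in three steps.

1. Draw $G\in\mathcal G$ with probability proportional to $(s/(1-s))^{|E(G)|}\,r^{N(G)}$, where $N(G)$ is the number of components.
2. Give the components independent uniform colors. This defines $\sigma$.
3. Draw the soft labels according to $\sigma$.

**Lemma 4.** *Assume (1), (2) and $J^2\ge\Delta$.*

*(a) For every $\sigma$, $\mathbb Q(\cdot\mid\sigma)=\mathbb P_\sigma(\cdot\mid G\in\mathcal G)$.*

*(b) If $\sigma$ is balanced, then $\mathbb P_\sigma(G\in\mathcal G)\ge1-2/\log n$.*

*(c) For every $G\in\mathcal G$, $\mathbb Q(\sigma\text{ is not balanced}\mid G)\le\exp(-n^{\delta/2}J^2/\Delta)$.*

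The second lemma reduces the risk to joint cumulants, which we denote by $\kappa$. Put $\chi=(1+e^b)\Delta$.

**Lemma 5.** *Fix $G\in\mathcal G$ and a pair $e_0$ that joins two different components. Under $\mathbb Q(\cdot\mid G)$, every function $F$ of degree $D$ satisfies*
$$\mathbb E(F-Y_{e_0})^2\ge\frac1r-\frac1{r^2}-\sum_{1\le|\alpha|\le D}\kappa\big(Y_{e_0},(Y_e)_{e\in\alpha}\big)^2\chi^{|\alpha|},$$
*where $\alpha$ ranges over sets of pairs.*

The third lemma bounds these cumulants. The factor $\rho^{-m}$ is what allows us to reach degree of order $J^2/\Delta$.

**Lemma 6.** *Let $H$ be a connected loopless multigraph with $v\ge2$ vertices, $m$ edges and degrees $d_1,\dots,d_v$. Color its vertices independently and uniformly from $[r]$, and let $Y_e$ indicate that $e$ is monochromatic. If $\rho>0$ and $r\ge8v^2e^\rho$, then*
$$\big|\kappa\big((Y_e)_{e\in H}\big)\big|\le\Big(\frac{8v^2e^\rho}r\Big)^{v-1}\rho^{-m}\prod_{u=1}^vd_u^{d_u/2}.$$

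The three lemmas are proved in Sections B.3–B.5.

### B.2 Proof of the theorem

Fix $G\in\mathcal G$. Let $R$ be the cumulant sum in Lemma 5, summed over all pairs $e_0$ that join different components. We first show that $R\le2\Lambda$.

Given $e_0$ and $\alpha$, put $m=|\alpha|+1\le2D$. Contracting the components of $G$ turns these $m$ pairs into a multigraph $H$ on the $v$ components that they touch. A joint cumulant vanishes if its variables split into two independent groups. This happens if $H$ has a loop, is disconnected, or has a vertex of degree one. We may therefore assume that $H$ is connected and loopless with all $d_u\ge2$. In particular, $2\le v\le m$.

Each choice of $(e_0,\alpha)$ is described by at least $(m-1)!$ sequences of $2m$ nodes. For given degrees, the $2m$ positions can be assigned to the vertices of $H$ in $(2m)!/\prod_ud_u!$ ways. The number of ways to fill the positions with nodes is then at most
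$$\prod_{u=1}^v\sum_B|B|^{d_u}\le\Lambda^vh^{2(m-v)}.$$

Take $\rho=(\delta/8)\log n$. Lemma 6 applies because $r\ge n^{2\delta}/2$ and $v\le2n^{\delta/24}$. There are at most $4^m$ degree sequences, and
$$\prod_u\frac{d_u^{d_u}}{d_u!}\le e^{2m},\qquad\frac{(2m)!}{(m-1)!}\le(4m)^m .$$
Since $16e^2<120$, we obtain
$$R\le\sum_{m=2}^{D+1}\sum_{v=2}^m\Big(\frac{120m}{\rho^2}\Big)^m\Lambda^vh^{2(m-v)}\chi^{m-1}\Big(\frac{64v^4e^{2\rho}}{r^2}\Big)^{v-1}.$$
Now use $(120m/\rho^2)^v\le(240D)^{2(v-1)}$. This gives
$$R\le\Lambda\sum_{v\ge2}\sum_{m\ge v}A_1^{m-v}A_2^{v-1},\qquad A_1=\frac{240Dh^2\chi}{\rho^2},\qquad A_2=\frac{C_0D^6e^{2\rho}\Lambda\chi}{r^2},$$
where $C_0$ is an absolute constant.

By (6), $A_1\le10^6(1+e^b)D\Delta/(\delta^2J^2)$. This is at most $1/2$ if we choose
$$\gamma=\frac{\delta^2}{2\cdot10^6(1+e^b)}.$$
Next, $D^6e^{2\rho}\le n^{\delta/2}$, and (2) gives $\Lambda\chi/r^2=O(n^{-\delta}\log n)$. So $A_2\le1/2$ as well, and $R\le2\Lambda$.

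By (6) and $J^2\ge\Delta$,
$$\varepsilon K\ge\varepsilon^4K\ge\frac{K\Delta}{16\log^2n}.$$
With (1), this shows that $\Lambda=o(nK)=o(n^2/r)$. Write $\mathcal E=\sum_e(f_e-Y_e)^2$. At most $\Lambda$ pairs lie inside components, so Lemma 5 yields
$$\mathbb E_{\mathbb Q}[\mathcal E\mid G]\ge\Big(\binom n2-\Lambda\Big)\Big(\frac1r-\frac1{r^2}\Big)-2\Lambda=(1-o(1))\frac{n^2}{2r}.\tag{7}$$

Since $f$ is unbounded, we must still check that this risk does not come from the rare unbalanced colorings. Let $\tau\in\mathbb Z_r^{N(G)}$ list the colors of the components, and put $g(\tau)=\mathbb E[\mathcal E\mid G,\tau]$.

The function $g$ is a sum of functions of at most $4D$ coordinates. It therefore has at most $(nr)^{4D}\le n^{8D}$ nonzero Fourier coefficients. Since $g\ge0$, each coefficient has modulus at most $\mathbb Eg$. Hence $\max g\le n^{8D}\,\mathbb Eg$. By Lemma 4(c) and $D\le J^2/\Delta$, the share of $\mathbb Eg$ that comes from unbalanced colorings is at most
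$$n^{8D}\exp(-n^{\delta/2}J^2/\Delta)=o(1).$$

Thus (7) remains true with $\mathcal E\,\mathbf 1\{\sigma\text{ balanced}\}$ in place of $\mathcal E$. On the other hand,
$$\mathbb E_{\mathbb Q}\sum_eY_e\le\Lambda+\frac{n^2}{2r}=(1+o(1))\frac{n^2}{2r}.$$
Averaging over $G$, we find a balanced $\sigma$ with $\mathbb E_{\mathbb Q}[\mathcal E\mid\sigma]\ge(1-o(1))\sum_eY_e$. By Lemma 4(a) and (b),
$$\mathbb E_\sigma\mathcal E\ge(1-2/\log n)\,\mathbb E_{\mathbb Q}[\mathcal E\mid\sigma],$$
which proves the theorem. ∎

### B.3 Proof of Lemma 4

(a) The factor $r^{N(G)}$ cancels the probability of the coloring. So $\mathbb Q(G,\sigma)$ is proportional to $(s/(1-s))^{|E(G)|}$ when $G\in\mathcal G$ and all edges of $G$ are monochromatic, and is zero otherwise. For fixed $\sigma$, this is proportional to $\mathbb P_\sigma(G)\mathbf 1\{G\in\mathcal G\}$.

(b) The case $c=0$ is trivial. Otherwise put $c'=c(1+\varepsilon/4)$, which bounds every expected degree. Then $1-c'\ge3\varepsilon/4$ and
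$$I(c')\ge I(c)-\varepsilon^2/4\ge J/2.$$
If the component of a given node has more than $h$ nodes, then the first $h$ nodes explored have at least $h$ children in total. By the Chernoff bound, this has probability at most $e^{-hI(c')}\le n^{-3}$.

The expected size of that component is at most $1/(1-c')$. Hence $\mathbb E\sum_B|B|^2\le4n/(3\varepsilon)$. A union bound and Markov's inequality give (b).

(c) The size of a color class is a sum of independent terms in $[0,h]$. Its mean is $n/r$ and its variance is at most $hn/r$. By Bernstein's inequality, the coloring is unbalanced with probability at most $2r\exp(-\varepsilon^2K/(400h))$. By (6) and (1),
$$\frac{\varepsilon^2K}{h}\ge\frac{J^2K}{28\log^2n}\ge\frac{n^\delta}{28\log^2n}\cdot\frac{J^2}\Delta .$$
Since $J^2/\Delta\ge1$, this proves (c). ∎

### B.4 Proof of Lemma 5

Define
$$\psi_e=\frac{\mu(L_e)-\nu(L_e)}{Y_e\,\mu(L_e)+(1-Y_e)\,\nu(L_e)}.$$
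Given $\sigma$, these variables are independent and centered, with second moments at most $\chi$. For any function $g$ of one label,
$$\mathbb E[\psi_e\,g(L_e)\mid\sigma]=\mathbb E_\mu g-\mathbb E_\nu g .$$

Write $\kappa_\alpha=\kappa(Y_{e_0},(Y_e)_{e\in\alpha})$, so that $\kappa_\emptyset=1/r$. Put
$$U=\sum_{|\alpha|\le D}\kappa_\alpha\prod_{e\in\alpha}\psi_e .$$
We claim that $\mathbb E[UF]=\mathbb E[Y_{e_0}F]$ for every $F$ of degree $D$. By linearity, it suffices to take $F=\prod_{e\in\beta}g_e(L_e)$ with $|\beta|\le D$ and $\mathbb E_\nu g_e=0$. Then
$$\mathbb E[UF]=\Big(\prod_{e\in\beta}\mathbb E_\mu g_e\Big)\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\mathbb E\prod_{e\in\beta\setminus\alpha}Y_e=\Big(\prod_{e\in\beta}\mathbb E_\mu g_e\Big)\,\mathbb E\Big[Y_{e_0}\prod_{e\in\beta}Y_e\Big]=\mathbb E[Y_{e_0}F].$$
The middle equality is the moment–cumulant formula, grouped by the block that contains the first variable.

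It follows that
$$\mathbb E(F-Y_{e_0})^2=\frac1r-2\mathbb E[UF]+\mathbb EF^2\ge\frac1r-\mathbb EU^2 .$$
The terms of $U$ are orthogonal, so $\mathbb EU^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2\chi^{|\alpha|}$. ∎

### B.5 Proof of Lemma 6

We treat $1/r$ as a complex variable $t$. For a partition $\pi$ of the vertices into $v-j$ blocks, put
$$p_\pi(t)=t^j\prod_{i=1}^{v-j-1}(1-it).$$
For a positive integer $q$, the number $p_\pi(1/q)$ is the probability that a uniform $q$-coloring induces $\pi$. Hence $\sum_\pi p_\pi(t)=1$ identically. Define
$$Z(x,t)=\sum_\pi p_\pi(t)\exp\Big(\sum_{e\text{ inside a block of }\pi}x_e\Big).$$
Let $P(t)$ be the mixed derivative of $\log Z$ at $x=0$, taken once in each $x_e$. Since $Z(0,t)=1$, this is a polynomial in $t$. The cumulant we want is $P(1/r)$.

First we show that $t^{v-1}$ divides $P$. With $q$ colors, an edge set $A$ has $\mathbb E\prod_{e\in A}Y_e=q^{-\operatorname{rk}A}$, where $\operatorname{rk}A$ is the number of edges in a spanning forest of $A$. So $P$ is a linear combination of monomials $t^{\sum_i\operatorname{rk}A_i}$, indexed by partitions $(A_i)$ of the edge set. Rank is subadditive and $H$ is connected, so every exponent is at least $v-1$.

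Next we bound $P$ on a disk. Let $|t|\le t_0=e^{-\rho}/(8v^2)$, and let $|x_e|\le\rho/\sqrt{d_ud_{u'}}$ for each edge $e=uu'$. Then
$$|x_e|\le\frac\rho2\Big(\frac1{d_u}+\frac1{d_{u'}}\Big).$$
A partition with $v-j$ blocks has at most $2j$ vertices in non-singleton blocks. The exponent in its term of $Z$ therefore has modulus at most $\rho j$. There are at most $(v^2/2)^j$ such partitions, and each satisfies $|p_\pi(t)|\le|t|^je^{|t|v^2/2}\le2|t|^j$. Consequently
$$|Z(x,t)-1|\le2\sum_{j\ge1}\Big(\frac{v^2t_0e^\rho}2\Big)^j=\frac2{15}.$$

So $\log Z$ is analytic on this polydisk and bounded by $1$. Cauchy's estimate in the variables $x_e$ gives
$$|P(t)|\le\rho^{-m}\prod_ud_u^{d_u/2}\qquad\text{for }|t|\le t_0 .$$
Since $1/r\le t_0$, the maximum principle applied to $P(t)/t^{v-1}$ proves the lemma. ∎

## C Proof of Theorem 3

In this section we replace nodes of the snapshot problem by components of a must-link graph.

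First draw $G$ from its marginal under $\mathbb Q$. To do this efficiently, reveal $G$ by breadth-first search, starting each component at the least undiscovered node. Record four numbers:

* the number $u$ of undiscovered nodes;
* the length $q$ of the queue;
* the size of the current component;
* the sum of the squared sizes of completed components.

Put $z=s/(1-s)$. Starting a component has weight $r$. Processing a node that discovers $i$ new nodes has total weight $\binom ui z^i(1+z)^{q-1}$, where the last factor accounts for its edges to other queued nodes.

The total weight of all completions in $\mathcal G$ depends only on the four recorded numbers. These take polynomially many values, so backward recursion computes all transition probabilities. Given a transition, the $i$ new nodes are uniform, and the edges to queued nodes are independent with probability $s$. Hence $G$ can be sampled in polynomial time, up to an exponentially small rounding error.

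Let $B_1,\dots,B_N$ be the components of $G$, and identify $B_i$ with node $i$ of the input. There are at most $h^2=T$ pairs between $B_i$ and $B_{i'}$. Give them the labels of the input pair $ii'$ from distinct snapshots. Give the pairs inside components fresh labels from $\mu$.

The input colors are independent and uniform, so the resulting instance has law $\mathbb Q$. By Lemma 4, with probability at least $1-\xi-o(1)$, its coloring is balanced and the given algorithm recovers its partition. We then know the partition of the first $N$ input nodes, and each of its $r$ classes has at least $K/h$ members.

Each remaining input node has at least $TK/h\ge\ell$ independent labels to each class. Assign it to the class of largest average weight. By the bound of Lemma 1, all these assignments are correct except with probability $2n^{-18}$. ∎

## D Proof of Theorem 4

In this section components may mix clusters, so we use small connected sets in their place. Condition (1) holds with $\delta/2$, so Lemmas 1 and 2 apply, and $\ell=O(\log n)$.

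Put $k=\lfloor\delta\sqrt{\log n}/(8a)\rfloor$ and $j=\lceil\ell/k^2\rceil=O(1)$. A *block* is a set of $k$ nodes that is connected in $G$. Since $I(c)\le a\sqrt{\log n}$, Lemma 3 shows that with probability $1-o(1)$ every cluster contains at least $n^{\delta/3}$ disjoint blocks.

There are at most $4^i$ rooted plane trees with $i$ nodes. The expected number of connected sets of size at most $k$ is therefore at most
$$kn\big(4e^{a\sqrt{\log n}}\big)^k=o(n^2).$$
We list these sets by increasing size and abort if there are more than $n^2$. This takes polynomial time, and we abort with probability $o(1)$.

For each union $S$ of $j$ disjoint blocks, do the following.

1. Accept each block disjoint from $S$ whose average weight to $S$ is at least $0.9$.
2. Let $S'$ be the union of a maximal disjoint family of accepted blocks, chosen greedily in a fixed order.
3. List the set consisting of $S$ and all nodes $i\notin S$ whose average weight to $S'\setminus\{i\}$ is at least $1/2$.

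Finally, prune the list.

Condition on $G$. For a cluster $\mathcal C$, fix a family of at least $n^{\delta/3}$ disjoint blocks inside it, and let $S$ consist of $j$ of them. Each test in step 1 uses $jk^2\ge\ell$ labels. By Lemma 1, except with probability $2n^{-18}$, all other blocks of the family are accepted, and every accepted block has at least $0.8k$ nodes in $\mathcal C$.

By maximality, $S'$ meets every other block of the family. Thus $|S'|\ge n^{\delta/3}-j>\ell$, and at least a fraction $0.8$ of $S'$ lies in $\mathcal C$.

The set $S'$ depends only on $G$ and on labels of pairs that touch $S$. The labels used in step 3 are therefore fresh. The averages in that step have mean at least $0.7$ for $i\in\mathcal C$ and at most $0.3$ otherwise. By Lemma 1, step 3 lists $\mathcal C$ except with probability $2n^{-19}$. A union bound over clusters and Lemma 2 complete the proof. ∎

## E Proof of Proposition 1

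In this section we build a competing solution on the nodes that have no constraints.

Let $V$ be the set of isolated nodes of $G$, and let $m=|V|$. Then
$$\mathbb Em=n(1-s)^{K-1}\ge(1-o(1))K^2(n/K^2)^\eta .$$
The isolation indicators of two nodes have covariance $s(1-s)^{2K-3}$ within a cluster and zero otherwise. So $\mathrm{Var}\,m\le2\,\mathbb Em$, and $m/K^2\to\infty$ in probability.

Condition on $G$. For each soft label $l$, let $A^l$ be the $V\times V$ indicator matrix of the cross-cluster pairs with that label. Its mean is
$$\mathbb EA^l=\nu(l)(\mathbf 1\mathbf 1^\top-Y^*_{VV})\succeq-K\,\mathrm{Id}.$$
A symmetric $m\times m$ matrix with independent centered entries bounded by $1$ has norm $O(\sqrt m)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$ and for every $l$, we have $A^l\succeq-C\sqrt m\,\mathrm{Id}$, and $A^l$ has at least $\nu(l)m^2/2$ ones.

Given any weight function, let $w^*$ be the largest weight it assigns to a label without a must-link. Let $l$ attain this maximum. Let $X$ agree with $Y^*$ on $V^c\times V^c$ and vanish between $V$ and $V^c$. On $V\times V$, set
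$$X_{VV}=\begin{cases}\mathrm{Id}+A^l/(C\sqrt m)&\text{if }w^*>0,\\ \mathrm{Id}&\text{if }w^*\le0.\end{cases}$$
The matrix $X$ is positive semidefinite with unit diagonal, so $\|X\|_*=n$. Its entries lie in $[0,1]$, it satisfies every must-link, and it differs from $Y^*$.

If $w^*\le0$, only entries of nonpositive weight were removed, so $\langle W,X-Y^*\rangle\ge0$. If $w^*>0$, then
$$\langle W,X-Y^*\rangle\ge w^*\Big(\frac{\nu(l)m^{3/2}}{2C}-2mK\Big)>0 .$$
In neither case is $Y^*$ the unique optimum. ∎

## References

[1] S. H. Lim, Y. Chen and H. Xu. Clustering from labels and time-varying graphs. *NIPS*, 2014.

[2] G. Ver Steeg, A. Galstyan and A. Allahverdyan. Statistical mechanics of semi-supervised clustering in sparse graphs. arXiv:1101.4227.

[3] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[4] A. Mazumdar and B. Saha. Query complexity of clustering with side information. *NIPS*, 2017.

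[5] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.

[6] P. Kothari, S. Vempala, A. Wein and J. Xu. Is planted coloring easier than planted clique? arXiv:2303.00252.

[7] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 2024.

[8] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

[9] B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

[10] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[11] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

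[12] Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[13] R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 1988.

[14] A. Sokal. Bounds on the complex zeros of (di)chromatic polynomials and Potts-model partition functions. *Combinatorics, Probability and Computing*, 2001.

[15] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[16] M. Dwass. The total progeny in a branching process and a related random walk. *Journal of Applied Probability*, 1969.
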